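# Greedy $k$-LIS Is Not Asymptotically Optimal on Random Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-LIS problem we choose $k$ disjoint increasing subsequences of a sequence so as to cover as many elements as possible. Luo, Jin and Ye proved that deleting a longest increasing subsequence $k$ times gives a $(1-\frac1e)$-approximation. We ask whether this guarantee improves to $1-o(1)$ on a uniformly random permutation of length $n$. It does when $k/\sqrt n$ tends to $0$ or to $\infty$.

Our main result is a lower bound at the scale $\sqrt n$. There is an $\eta>0$ such that, for every fixed $a>0$, with probability $1-e^{-\Omega(n)}$ the greedy algorithm falls short of the optimum by $\Omega(n)$ elements for all $a\sqrt n\le k\le(2+\eta)\sqrt n$. It also needs more than $(2+\eta)\sqrt n$ subsequences to exhaust the permutation, although $(2+o(1))\sqrt n$ suffice. Both bounds hold for every way of breaking ties. With constants depending on $r$, they also hold if each round removes up to $r$ subsequences optimally, for any fixed $r$.

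## 1 Introduction

The $k$-LIS problem can be solved exactly with Young tableaux or minimum-cost flows. A much simpler method is to remove a longest increasing subsequence and repeat. In their study of greedy algorithms for $k$-crashing and $k$-LIS, Luo, Jin and Ye [10] showed that this method always attains a fraction $1-\frac1e$ of the optimum. They also built sequences on which it may attain only about $\frac34$.

Those sequences are highly structured and use unfavourable ties. One may therefore hope that on a typical input the guarantee improves to $1-o(1)$, perhaps with careful tie-breaking or some lookahead. We show that this is false. For a uniformly random permutation of length $n$ and any fixed lookahead, we prove the following.

- For every $a>0$, with probability $1-e^{-\Omega(n)}$, the ratio of every run is at most $1-\delta$ throughout the range $a\sqrt n\le k\le(2+\eta)\sqrt n$ (Corollary 3.4). Here $\eta>0$ depends only on the lookahead, and $\delta>0$ also depends on $a$.
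- With probability $1-e^{-\Omega(n)}$, every run still leaves $\eta n$ elements uncovered after $(2+\eta)\sqrt n$ subsequences (Theorem 3.1).
- The scale $\sqrt n$ is the only one at which the ratio can stay away from $1$: it tends to $1$ in probability if $k/\sqrt n\to0$ or $k/\sqrt n\to\infty$ (Proposition 3.5).

The constants $\delta$ and $\eta$ that we obtain are extremely small.

A random permutation contains linearly many compact copies of any fixed bad example, but this alone does not give a loss. A copy does no harm if too few subsequences visit it, or if so many visit it that it is covered anyway. A subsequence can also enter halfway through a copy from far away. Moreover, we have no description of the random set left after $\Theta(\sqrt n)$ greedy rounds.

We avoid analysing that set. Instead we find a dual certificate for the optimum that changes little when a copy is inserted. This one certificate charges a unit of loss to a constant fraction of the copies, however many subsequences visit them.

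### 1.1 Description of the random $k$-LIS problem

Let $N=\lceil\sqrt n\,\rceil$, and let $X_n$ consist of $n$ independent uniform points of $[0,N]^2$. Read from left to right, their heights form a uniformly random permutation. Throughout, the points of a set have distinct abscissas and distinct ordinates, and they avoid the grid lines used below. This holds almost surely.

Write $x<y$ (or $x\le y$) if the inequality holds in both coordinates. Increasing subsequences are then *chains*, and decreasing subsequences are *antichains*. The *height* of a set is the size of its longest chain. A *$k$-family* $S$ consists of $k$ disjoint, possibly empty, chains. We also write $S$ for their union. Let $\mathsf{OPT}_k(X)$ be the largest size of a $k$-family in $X$.

We use three known results.

**Greene's theorem [8].** $\mathsf{OPT}_k=\lambda_1+\dots+\lambda_k$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the row lengths of the Robinson–Schensted shape.

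**The limit shape [9, 12, 14].** For $X_n$, the longest chain and the longest antichain both have size $(2+o(1))\sqrt n$ in probability. There is a continuous, strictly decreasing function $\Lambda$ on $[0,2]$, with $\Lambda(0)=2$, $\Lambda(2)=0$ and $\int_0^2\Lambda=1$, such that $\lambda_{\lceil c\sqrt n\rceil}/\sqrt n\to\Lambda(c)$ in probability for each $c\in(0,2]$.

**McDiarmid's inequality [11].** If moving one point changes $f(X_n)$ by at most $c$, then $\Pr[f\le\mathbb Ef-z]\le\exp(-2z^2/(c^2n))$ for $z>0$.

By Dilworth's theorem and the limit shape, the smallest partition of $X_n$ into chains has $(2+o(1))\sqrt n$ parts, in probability.

### 1.2 Related work (about the greedy algorithm)

The closest results concern the worst case. Besides the bounds of [10], Cáceres, Grigorjew, Jiamjitrak and Tomescu [4] showed that the ratio $1-(1-\frac1k)^k$ is attained for chains in general acyclic digraphs. They also showed that the greedy chain partition, proposed by Felsner, Raghavan and Spinrad [5], can be a logarithmic factor too large. Neither paper treats random inputs.

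Balkanski, Chatzitheodorou and Sentenac [1] studied greedy maximum coverage for $n$ independent random subsets of size $d$ of an $n$-element set. There the expected ratio is close to $1$ when $d$ is large, and can be as low as $0.94$ when $d=2$. Our sets are strongly dependent, and a constant fraction is lost even though the longest of them have size of order $\sqrt n$.

### 1.3 Related work (about random point sets)

Optimal families of disjoint paths are studied in [2] for last passage percolation and in [13] for locally uniform permutations. We know of no earlier comparison between the greedy family and the optimal one in a random permutation.

Our proofs borrow three ideas. Frieze and Pegden [7] separated the asymptotic constants of Euclidean optimization problems by means of small configurations that occur linearly often. The flow proof of duality for chain families goes back to Frank [6]. Lemma 3.3 is a local modification argument in the manner of van den Berg and Kesten [3].

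## 2 A linear loss for $k$ below $2\sqrt n$

Fix an integer $r\ge1$, the *lookahead*. The algorithm of [10] is the case $r=1$ of the following.

> **Algorithm 1.** Greedy algorithm with lookahead $r$.
>
> **Input:** a point set $X$ and an integer $k$. **Output:** a $k$-family.
>
> While fewer than $k$ chains have been output:
> 1. Choose $j\in\{1,\dots,r\}$, no larger than the number of chains still needed.
> 2. Find a largest $j$-family among the remaining points.
> 3. Output its chains and delete their points.

A *run* is any execution. All its choices may depend on the entire input.

The next definitions involve two positive integers $L$ and $\nu$, to be fixed later.

**Core.** Start from the permutation $2413$. Replace the entry $i$ by a block $P_i$ of $r$ mutually incomparable chains. These chains have length $L$ in $P_1,P_4$ and length $L+1$ in $P_2,P_3$. The only relations between blocks are $P_1<P_3$, $P_2<P_3$ and $P_2<P_4$. The resulting *core* has $M_0=4rL+2r$ points. Call $I=P_2\cup P_3$ its *inner part*. Three properties are immediate.

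- (G1) The longest chains of the core have $2L+2$ points and lie in $I$. There are $r$ disjoint ones.
- (G2) The core is a union of $2r$ chains, namely $r$ in $P_1\cup P_3$ and $r$ in $P_2\cup P_4$.
- (G3) $P_1\cup P_4$ splits into $L$ antichains $A_1,\dots,A_L$, each of size $2r$.

**Gadget.** The *gadget* is the core together with an antichain $J$ of $L$ points to its north-west. It has $M=M_0+L\le7rL$ points.

**Cells.** Divide $[0,N]^2$ into *cells* of side $1/\nu$. A *gadget cell* of $X$ is a cell whose points form exactly one copy of the gadget.

**Sound families.** Suppose a chain meets a gadget cell $B$. Its points in $B$ are consecutive, and we call them its *trace*. The chain is *sideways* at $B$ if the point just before or just after the trace lies in the row or column of cells containing $B$. It is *faulty* at $B$ if it is sideways or its trace lies in $I$.

A family $S$ is *sound* at $B$ if some chain of $S$ meets $B$ and none is faulty there. Let $\mathrm{sound}(S)$ count the gadget cells at which $S$ is sound, and put
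$$\Psi_k(X)=\max_{k\text{-families }S}\big(|S|-\mathrm{sound}(S)\big).$$

**Theorem 2.1.** *Let $r\ge1$ and $0<a<b<2$. There is a $\delta>0$ such that, for large $n$, the following holds with probability at least $1-e^{-\delta n}$. For every integer $k\in[a\sqrt n,b\sqrt n]$, every run of Algorithm 1 on $X_n$ covers at most $\mathsf{OPT}_k-\delta n$ points.*

We deduce the theorem from the next lemma, whose proof occupies the rest of the section.

**Lemma 2.2.** *Given $r,a,b$, there are $L$, $\nu$ and $\gamma>0$ such that $\mathbb E[\mathsf{OPT}_k(X_n)-\Psi_k(X_n)]\ge\gamma n$ for all large $n$ and all integers $k\in[a\sqrt n,b\sqrt n]$.*

*Proof of Theorem 2.1.* We first show that the output of a run is sound at no gadget cell $B$. This is clear if no chain meets $B$. Otherwise consider the first round that meets $B$, and suppose that none of its chains is sideways there.

At most $r$ chains of this round meet $B$, and the gadget is still intact. Their traces can therefore be replaced by disjoint longest chains of the core. The round is optimal, so each trace already has $2L+2$ points. By (G1) it lies in $I$, and the chain is faulty. Hence every run covers at most $\Psi_k$ points.

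Next, move one point $x$ to a new position $x'$. Take a family attaining $\Psi_k$ and delete $x$ from it. Its size drops by at most $1$. Soundness can change only at the cells containing $x$, $x'$, or the two neighbours of $x$ on its chain. So $\Psi_k$ drops by at most $5$, and by symmetry it changes by at most $5$.

Thus $\mathsf{OPT}_k-\Psi_k$ changes by at most $6$. By Lemma 2.2 and McDiarmid's inequality, it exceeds $\gamma n/2$ except with probability $e^{-\gamma^2n/72}$. A union bound over $k$ finishes the proof. ∎

### 2.1 Proof (part I): a stable certificate

For a finite set $Y$ and $p\in\mathbb R^2$, let $u_Y(p)$ be the height of $\{y\in Y:y\le p\}$. The *$i$-th level* of $Y$ is the antichain $\{y\in Y:u_Y(y)=i\}$.

**Proposition 2.3.** *Fix $k\ge1$. To every finite set $X$ we can assign a subset $Y=Y(X)$, of height $\ell=\lambda_{k+1}(X)$, such that:*

1. $\mathsf{OPT}_k(X)=k\ell+|X\setminus Y|$;
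2. *if $X\subseteq X'$, then $|u_{Y(X)}(p)-u_{Y(X')}(p)|\le|X'\setminus X|$ for every $p$.*

*Proof.* Let $F(p)$ be the largest size of a union of $k$ chains of $X$ and one further chain whose points are all $\le p$. Put $u(p)=F(p)-\mathsf{OPT}_k(X)$. On passing from $X$ to $X'$, each of the two terms grows by an amount between $0$ and $|X'\setminus X|$. So claim 2 follows once we show that $u=u_Y$.

Build a network with nodes $s$, $t$, and $x^-,x^+$ for $x\in X$. It has *free* arcs, of unbounded capacity and profit $0$:
$$s\to t,\qquad s\to x^-,\qquad x^-\to x^+,\qquad x^+\to t,\qquad x^+\to y^-\ \ (x<y).$$
For each $x$ it also has a *paying* arc $x^-\to x^+$ of capacity $1$ and profit $1$. Let $f$ be an integral $s$–$t$ flow of value $k$ and maximum profit. This profit equals $\mathsf{OPT}_k$.

The residual network of $f$ has no cycle of positive profit. Let $d(w)$ be the largest profit of a residual path from $s$ to $w$. By flow decomposition, $\mathsf{OPT}_k+d(w)$ is the largest profit of a flow that sends $k$ units to $t$ and one more unit to $w$. Consequently
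$$d(s)=0,\qquad d(t)=\lambda_{k+1},\qquad d(x^+)=u(x),\qquad d(x^-)=\max_{y<x}u(y),$$
where an empty maximum is $0$.

Deleting $x$ from the further chain loses at most one point, so $d(x^+)-d(x^-)\in\{0,1\}$. Let $Y$ be the set of $x$ for which this difference is $1$. Then $u(x)=\mathbf 1_Y(x)+\max_{y<x}u(y)$, and induction gives $u=u_Y$ on $X$. Since $u(p)=\max_{x\le p}u(x)$, the equality holds everywhere. In particular $Y$ has height $d(t)=\lambda_{k+1}$.

It remains to prove claim 1. If $x\notin Y$, the paying arc of $x$ is saturated, since otherwise $d(x^+)\ge d(x^-)+1$. A free arc that carries flow is residual in both directions, so $d$ is equal at its two ends. Along each of the $k$ paths of $f$, the value of $d$ rises from $0$ to $\ell$. Each path therefore uses exactly $\ell$ paying arcs of points of $Y$. The total profit is $k\ell+|X\setminus Y|$. ∎

Write $u=u_{Y(X)}$ and $u^-(x)=u(x)-\mathbf 1_Y(x)$. Note that $u^-(x)\ge u(p)$ whenever $p<x$.

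Give every chain a formal first point $s$ with $u(s)=0$ and a formal last point $t$ with $u^-(t)=\ell$. A *step* of the chain is a pair $(x,y)$ of consecutive points. Its *slack* is $u^-(y)-u(x)\ge0$.

The slacks of a chain $C$ add up to $\ell-|C\cap Y|$, which is the number of levels that $C$ misses. By Proposition 2.3, every $k$-family $S$ satisfies
$$\mathsf{OPT}_k(X)-|S|=\sum_{\text{steps of }S}\mathrm{slack}+|X\setminus(Y\cup S)|.\tag{1}$$
In particular, an optimal family covers $X\setminus Y$ and contains exactly $k\ell$ points of $Y$.

### 2.2 Proof (part II): many places for a gadget

Let $K\ge1$ and $D\ge2$ be integers. A point $x$ of a set $Y$ is *$(K,D)$-regular for $Y$* if
$$u_Y(x+(D,-1))\ge u_Y(x)+K,\qquad u_Y(x+(-D,1))\le u_Y(x)-K,\tag{2}$$
and the same two inequalities hold with the displacements $(-1,D)$ and $(1,-D)$, respectively.

**Proposition 2.4.** *For every $K$ and $\varepsilon>0$ there is a $D=D(K,\varepsilon)$ with the following property. Let $X$ consist of at most $N^2$ independent uniform points of $[0,N]^2$, where $N\ge D$. With probability at least $0.99$, every $Y\subseteq X$ of height at most $3N$ has at most $\varepsilon N^2$ points that are not $(K,D)$-regular for $Y$.*

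*Proof.* By symmetry it suffices to count the points violating (2). Write $u=u_Y$, and cover the square with tiles $T=[iD,(i+1)D)\times[j,j+1)$. There are at most $2N/D$ values of $i$ and $N$ values of $j$.

If $x\in Y\cap T$ violates the first inequality, then
$$u((i+1)D,\,j-1)-K<u(x)\le u((i+1)D,\,j+1).$$
If it violates the second, then
$$u(iD,\,j)\le u(x)<u(iD,\,j+2)+K.$$
Sum the numbers of integers in these ranges over $j$. The sums telescope, and $0\le u\le3N$, so the total is at most $2(K+6)N$ for each $i$. Hence at most $4(K+6)N^2/D$ pairs (tile, level) contain a violating point.

Call a tile *wild* if it contains an antichain of $X$ with more than $10\sqrt D$ points. Tiles that are not wild contain at most $40(K+6)N^2/\sqrt D$ violating points in total.

The expected number of antichains of size $m$ in a tile is at most $D^m/(m!)^2\le(e^2D/m^2)^m$. A tile is thus wild with probability at most $e^{-2\sqrt D}$. Also $\mathbb E|X\cap T|^2\le2D^2$. By the Cauchy–Schwarz inequality, the expected number of points in wild tiles is at most $3N^2e^{-\sqrt D}$. The wild tiles do not depend on $Y$, so Markov's inequality gives the claim for large $D$. ∎

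**Proposition 2.5.** *Let $x$ be $(K,D)$-regular for $Y$. Put $i=u_Y(x)$ and $Q=x+[-D,D]^2$.*

1. *Every point of the levels $i+1,\dots,i+K$ outside $Q$ lies north-west or south-east of the whole square $x+[-1,1]^2$.*
2. $u_Y(x+(1,1))\le i+|Y\cap Q|$.

*Proof.* These $K$ levels exist by (2). Let $y\notin Q$ belong to one of them. By symmetry, assume $|y_1-x_1|>D$. If $y_1>x_1+D$ and $y_2\ge x_2-1$, then $u_Y(y)>i+K$. If $y_1<x_1-D$ and $y_2\le x_2+1$, then $u_Y(y)\le i-K$. Both are impossible, which proves claim 1.

A point $y\le x+(1,1)$ outside $Q$ satisfies $y\le x+(-D,1)$ or $y\le x+(1,-D)$, so $u_Y(y)<i$. A longest chain of $Y$ below $x+(1,1)$ has one point on each level up to $u_Y(x+(1,1))$. Its points on levels above $i$ all lie in $Q$, which proves claim 2. ∎

We now fix the constants, in this order:
$$\alpha=\frac a{20}\Lambda\Big(\frac{b+2}2\Big),\qquad K=8r,\qquad D=D(K,\alpha),\qquad \rho=\lceil400D^2/\alpha\rceil,\qquad L=\rho+1,$$
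$$K'=2M+\rho+1,\qquad D'=D(K',\alpha),\qquad \nu=\lceil40\rho D'/\alpha\rceil.$$
Since $M\le7rL$ and $\rho<L$, we have
$$M+\rho<KL.\tag{3}$$

Fix $k\in[a\sqrt n,b\sqrt n]$. Given $X$, let $Y=Y(X)$, and let $O$ be the point set of an optimal $k$-family, chosen by a fixed rule. Reflection in the vertical midline of the square exchanges chains and antichains. So the mirror image of $O$ has height at most $k$. Its levels, reflected back, partition $O$ into at most $k$ chains.

An *anchor* of $X$ is a point $x\in Y\cap O\cap[0,N-1]^2$ with three properties.

- (A1) $x$ is $(K,D)$-regular for $Y$, and its mirror image is $(K,D)$-regular for the mirror image of $O$.
- (A2) The box $x+[-D,D]^2$ contains at most $\rho$ points of $X$.
- (A3) $x$ is $(K',D')$-regular for $Y$.

A cell $B$ is a *site* of $X$ if it satisfies two conditions. First, $B\subseteq x+[0,1]^2$ for some anchor $x$. Second, no point of $X$ lies in the row or column of $B$ within distance $D'+2$ of $B$. In particular, a site is empty.

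**Proposition 2.6.** *Let $X$ consist of $n-M$ independent uniform points of $[0,N]^2$. For large $n$, uniformly in $k$, it has at least $\alpha\nu^2N^2/\rho$ sites with probability at least $\frac12$.*

*Proof.* By the limit shape, with probability tending to $1$ we have $\ell\le\lambda_1\le3N$ and $|Y\cap O|=k\lambda_{k+1}\ge10\alpha N^2$.

Apply Proposition 2.4 twice for (A1) and once for (A3). With probability at least $0.97-o(1)$, these conditions exclude at most $3\alpha N^2$ points. A given point fails (A2) with probability at most $4D^2/\rho\le\alpha/100$. So (A2) excludes at most $\alpha N^2$ points with probability at least $0.99$. The expected number of points outside $[0,N-1]^2$ is at most $2N$. Altogether, there are at least $5\alpha N^2$ anchors with probability at least $\frac12$.

The square $x+[0,1]^2$ of an anchor contains at least $(\nu-1)^2\ge\nu^2/4$ cells. By (A2), each cell lies in at most $\rho$ such squares. So at least $5\alpha\nu^2N^2/(4\rho)$ cells satisfy the first condition.

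Each point of $X$ makes at most $10D'\nu$ cells fail the second condition. In total these are at most $10D'\nu N^2\le\alpha\nu^2N^2/(4\rho)$ cells. ∎

### 2.3 Proof (part III): the loss at one gadget

Let $B$ be a site of $X$ with anchor $x$. Place a copy $G$ of the gadget in $B$, and put
$$X'=X\cup G,\qquad Y'=Y(X'),\qquad u=u_{Y(X)},\qquad u'=u_{Y'}.$$
Proposition 2.3 gives $|u-u'|\le M$ everywhere. Slacks refer to $X'$ unless stated otherwise.

Let $p^-$ and $p^+$ be the south-west and north-east corners of $B$, and put
$$h=u'(p^+)-u'(p^-).$$
Every chain in $G$ contains at most $h$ points of $Y'$. We can think of $h$ as the price that the certificate charges a chain for passing through $B$.

**Proposition 2.7.** $1\le h<L$.

*Proof.* Let $Q=x+[-D,D]^2$.

For the upper bound, partition $O$ into at most $k$ chains by the levels of its mirror image, and delete the points in $Q$. By (A2), the resulting $k$-family has at least $\mathsf{OPT}_k(X)-\rho$ points.

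Apply Proposition 2.5(1) to the mirror image. It gives $K$ of these chains whose remaining points all lie south-west or north-east of $x+[-1,1]^2\supseteq B$. Each of these $K$ chains has a step that jumps over $B$, possibly starting at $s$ or ending at $t$. Such a step has slack at least $h$. By (1) for $X'$, and then (3),
$$Kh\le\mathsf{OPT}_k(X')-\mathsf{OPT}_k(X)+\rho\le M+\rho<KL.$$

For the lower bound, suppose $h=0$. Then $G\cap Y'=\emptyset$, so an optimal $k$-family $S'$ of $X'$ covers $G$. Since $G$ contains the antichain $J$, there are $L$ different chains of $S'$ that meet $B$.

Every point of these chains is comparable with a point of $B$. By Proposition 2.5(1), there are $K$ levels of $Y(X)$ that these chains can meet only inside $Q$. By (A2), at most $\rho$ of the $KL$ pairs (chain, level) intersect. Apply (1), this time for $X$, to the family $S'\cap X$:
$$\mathsf{OPT}_k(X)-|S'\cap X|\ge KL-\rho>M.$$
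But $|S'\cap X|=\mathsf{OPT}_k(X')-M\ge\mathsf{OPT}_k(X)-M$, a contradiction. ∎

Let $S$ be a $k$-family of $X'$. Its *loss at $B$* is the total slack of its steps with an endpoint in $B$, plus $|G\setminus(Y'\cup S)|$.

**Proposition 2.8.** *If $S$ is not sound at $B$, its loss at $B$ is at least $1$.*

*Proof.* Suppose first that some chain is sideways at $B$. By symmetry, it has a step between a point $z\in G$ and a point $y\in X$ in the row of $B$. Since $B$ is a site, $y$ is at distance more than $D'+2$ from $B$.

If $y<z$, then $y\le x+(-D',1)$, so (A3) gives $u'(y)\le u(x)-K'+M$. Also $u'^-(z)\ge u'(x)\ge u(x)-M$. The slack of the step is at least $K'-2M\ge1$.

If $z<y$, then $y>x+(D',-1)$, so (A3) gives $u'^-(y)\ge u(x)+K'-M$. By Proposition 2.5(2) and (A2), we have $u'(z)\le u(x)+\rho+M$. The slack is at least $K'-2M-\rho=1$.

Now suppose that exactly $j\ge0$ chains meet $B$ and that none is sideways. Each such chain $C$ arrives from south-west of $p^-$ (or from $s$) and leaves to the north-east of $p^+$ (or to $t$). Its steps with an endpoint in $B$ thus have total slack at least $h-|C\cap G\cap Y'|$. The loss at $B$ is at least
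$$jh-|S\cap G\cap Y'|+|G\setminus(Y'\cup S)|=jh-|S\cap G|+|G\setminus Y'|.$$
By (G2), $|G\setminus Y'|\ge M_0-2rh$. Hence
$$\text{loss at }B\ \ge\ jh-|S\cap G|+M_0-2rh.\tag{4}$$
If $j=0$, the right side is positive because $h<L$.

If $j\ge1$, then some trace lies in $I$, because $S$ is not sound. Consider the $h$ antichains $A_1\cup J,\ A_2,\dots,A_h$. They exist because $1\le h<L$, and exactly $M_0-2rh$ points of $G$ lie outside them. The faulty chain misses all of them, and each other chain meets each of them at most once. Thus
$$|S\cap G|\le(j-1)h+M_0-2rh.$$
By (4), the loss is at least $h\ge1$. ∎

*Proof of Lemma 2.2.* Let $Z$ count the gadget cells $B$ of $X_n$ that are sites of $X_n\setminus B$. Proposition 2.8 applies to each of them with $X'=X_n$, and hence with the same certificate $Y(X_n)$.

A step has an endpoint in at most two cells. So (1) shows that every $k$-family $S$ satisfies
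$$\mathsf{OPT}_k-|S|\ge\tfrac12\big(Z-\mathrm{sound}(S)\big).$$
It follows that $\mathsf{OPT}_k-\Psi_k\ge Z/2$.

To estimate $\mathbb EZ$, choose which $M$ of the $n$ points form the gadget, and condition on the others. The chosen points fall in a given site and form the correct pattern with probability $(\nu N)^{-2M}/M!$. By Proposition 2.6,
$$\mathbb EZ\ \ge\ \binom nM\frac{(\nu N)^{-2M}}{M!}\cdot\frac{\alpha\nu^2N^2}{2\rho}\ =\ (1-o(1))\,\frac{\alpha\,\nu^{2-2M}}{2\rho\,(M!)^2}\,n.$$
This is a positive constant times $n$. ∎

## 3 Covering the whole permutation

The preceding argument needs $\lambda_{k+1}=\Omega(\sqrt n)$, which fails at $k=2\sqrt n$. It leaves open whether the greedy algorithm catches up at the end. A different gadget shows that it does not.

**Theorem 3.1.** *For every $r\ge1$ there is an $\eta>0$ such that, for large $n$, the following holds with probability at least $1-e^{-\eta n}$. Every run of Algorithm 1 on $X_n$ with $k\le(2+\eta)\sqrt n$ leaves at least $\eta n$ points uncovered.*

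### 3.1 A gadget that needs an extra chain

The *tower* $H$ consists of $4r+1$ copies of the core with $L=1$, each north-east of the previous one. By (G2), its antichains have at most $2r$ points. We again use cells of side $1/\nu$, with a new value of $\nu$. A *tower cell* is a cell whose points form exactly one copy of $H$.

**Proposition 3.2.** *If a run covers all points of a tower cell, then at least $2r+1$ of its chains meet that cell.*

*Proof.* Suppose that at most $2r$ chains meet it. Each of them has a first and a last core that it visits. Some core is therefore neither first nor last for any of them. Every chain meeting this core arrives from an earlier core of the tower and leaves to a later one.

In the first round that meets this core, the traces on it can thus be replaced by any disjoint chains of the core. By (G1) and the optimality of the round, some chain has its trace in $I$. This chain misses $A_1$. Covering $A_1$ takes $2r$ other chains, a contradiction. ∎

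An *object* is a point of the set or a tower cell. A *staircase* is a sequence of objects, each lying entirely north-west of the next. A chain meets at most one object of a staircase. Give points weight $1$ and tower cells weight $\theta$, and let $W_\theta$ be the largest weight of a staircase.

**Lemma 3.3.** *There are positive integers $\nu,m$ and a constant $\xi>0$ such that a Poisson process of intensity $1$ in $[0,m]^2$ satisfies $\mathbb EW_{2r+1}\ge(2+\xi)m$.*

*Proof.* Put $\theta=2r+\frac12$. Every antichain is a staircase, so $W_\theta\ge(2-o(1))m$ in probability as $m\to\infty$. In particular $\mathbb EW_\theta\ge(2-o(1))m$.

Call an empty cell *insertable* if it fits between two consecutive objects of some staircase of weight $W_\theta$. We first show that there are many such cells.

With probability tending to $1$, an optimal staircase has at least $f=\lceil m/\theta\rceil$ objects. Take one point from each of its first $f$ objects. These points form an antichain. Call a gap between two consecutive points *narrow* if they differ by less than $2/\nu$ in some coordinate.

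Put $g=\lceil(f-1)/2\rceil$. The expected number of antichains of size $f$ with at least $g$ narrow gaps is at most
$$4^f\,(2/\nu)^g\,e^{2m}.\tag{5}$$
Indeed, there are at most $4^f$ ways to choose $g$ gaps and a coordinate for each. The monotone $f$-tuples in $[0,m]$ with $j$ prescribed gaps shorter than $2/\nu$ have volume at most
$$(2/\nu)^j\frac{m^{f-j}}{(f-j)!}\le(2/\nu)^je^m.$$
Multiplying these volumes for the two coordinates gives (5).

Since $m\le\theta f$, we can fix $\nu$, depending only on $r$, so that (5) tends to $0$. Then, with probability tending to $1$, at least $(f-1)/2$ of our gaps are not narrow.

Each such gap contains a cell whose row and column lie strictly between those of the two points. That cell is empty, since otherwise the staircase could be extended. It is therefore insertable. For large $m$, the expected number of insertable cells is at least $m/(3\theta)$.

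Now fill an insertable cell with a copy of $H$. This raises $W_\theta$ by at least $\theta$. A staircase that does not use the cell as an object gains at most $2r<\theta$ from its points. So every optimal staircase of the new set uses the cell as an object.

The content of a cell is independent of all other cells. The probability that it is a tower cell, divided by the probability that it is empty, equals $\kappa=\nu^{-2|H|}/(|H|!)^2$. Hence the expected number of tower cells used by all optimal staircases is at least $\kappa m/(3\theta)$.

Raising the weight of tower cells from $\theta$ to $2r+1$ gains $\frac12$ for each of them. Therefore
$$\mathbb EW_{2r+1}\ge\mathbb EW_\theta+\frac{\kappa m}{6\theta}\ge\Big(2+\frac{\kappa}{7\theta}\Big)m$$
for large $m$. ∎

*Proof of Theorem 3.1.* Take $\nu,m,\xi$ from Lemma 3.3, and choose $\varepsilon>0$ with $(1-\varepsilon)(2+\xi)\ge2+\xi/2$. Place a $q\times q$ array of blocks of side $m$ in $[0,N]^2$, aligned with the cells, where $q=\lfloor N/m\rfloor$.

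Select the $w=\lfloor\varepsilon q\rfloor$ longest north-west to south-east diagonals of the array. Each has at least $(1-\varepsilon)q$ blocks. Let $\Phi$ be the sum of $W_{2r+1}$ over all blocks of these diagonals. For a Poisson process of intensity $1$,
$$\mathbb E\Phi\ge w(2+\xi/2)(N-m).$$

Adding or deleting a point changes $\Phi$ by at most $2r+2$. The Poisson process can be coupled with $X_n$ so that they differ in $O(N)$ points in expectation. Since $wN=\Theta(n)$, McDiarmid's inequality gives
$$\Phi(X_n)\ge w(2+\xi/4)N$$
with probability $1-e^{-\Omega(n)}$.

On this event, join the optimal staircases of the blocks along each diagonal. We obtain $w$ staircases, with pairwise disjoint objects and total weight $\Phi$.

Consider a run with $k\le(2+\xi/8)N$. It has at most $wk$ incidences between chains and these objects. By Proposition 3.2, a completely covered object is met by at least as many chains as its weight. So the objects that are not completely covered have total weight at least $\Phi-wk\ge w\xi N/8$.

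Each of them has weight at most $2r+1$ and contains an uncovered point. At least $w\xi N/(16r+8)=\Omega(n)$ points are therefore uncovered. The theorem follows for small enough $\eta$. ∎

### 3.2 The ratio at the scale $\sqrt n$ and away from it

**Corollary 3.4.** *Let $r\ge1$, let $\eta$ be as in Theorem 3.1, and let $a>0$. There is a $\delta>0$ such that, for large $n$, the following holds with probability at least $1-e^{-\delta n}$. For every integer $k\in[a\sqrt n,(2+\eta)\sqrt n]$, every run of Algorithm 1 on $X_n$ covers at most $\mathsf{OPT}_k-\delta n\le(1-\delta)\mathsf{OPT}_k$ points.*

*Proof.* We may assume $a<2$. Choose $b\in(a,2)$ with $\int_0^b\Lambda>1-\eta/4$. By the limit shape and McDiarmid's inequality, $\mathsf{OPT}_{\lfloor b\sqrt n\rfloor}\ge(1-\eta/2)n$ with probability $1-e^{-\Omega(n)}$. For $k\ge b\sqrt n$, Theorem 3.1 then gives a loss of at least $\eta n/2$. Smaller values of $k$ are handled by Theorem 2.1. ∎

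The last statement follows from the usual averaging argument, as used in [10].

**Proposition 3.5.** *Fix $r$, and suppose that $k=k(n)\ge1$ satisfies $k/\sqrt n\to0$ or $k/\sqrt n\to\infty$. Then the ratio of the worst run of Algorithm 1 on $X_n$ to $\mathsf{OPT}_k$ tends to $1$ in probability.*

*Proof.* Suppose $k/\sqrt n\to0$. Fix $c\in(0,2)$ and put $m=\lceil c\sqrt n\,\rceil$. A run deletes at most $k\lambda_1$ points, so an $m$-family of size at least $m\lambda_m-k\lambda_1$ is always available. A round with $j$ chains covers at least a fraction $j/m$ of that number. The run therefore covers at least
$$k(\lambda_m-k\lambda_1/m)=k(\Lambda(c)-o(1))\sqrt n$$
points. On the other hand, $\mathsf{OPT}_k\le k\lambda_1=k(2+o(1))\sqrt n$. Now let $c\to0$.

Suppose $k/\sqrt n\to\infty$. Let $w=(2+o(1))\sqrt n$ be the size of the longest antichain. The remaining points are always a union of $w$ chains, so a round with $j$ chains removes at least a fraction $\min(1,j/w)$ of them. At most $ne^{-k/w}=o(n)$ points are left at the end. ∎

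## 4 Summary & future work

On a uniformly random permutation, the guarantee of [10] improves to $1-o(1)$ when $k/\sqrt n$ tends to $0$ or $\infty$. It does not improve to $1-o(1)$ when $k/\sqrt n$ tends to a constant in $(0,2+\eta)$, for any tie-breaking rule and any fixed lookahead.

Our arguments give only tiny constants, and they do not cover a lookahead that grows with $n$. They also leave open the case $k\sim c\sqrt n$ with a large constant $c$. This is tied to a question about the greedy partition. Theorem 3.1 shows that it has more than $(2+\eta)\sqrt n$ parts, and the proof of Proposition 3.5 shows that it has $O(\sqrt n\log n)$ parts, both with high probability. Is the true number $O(\sqrt n)$?
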